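# Honest confidence bands for the regression error distribution under additional information

Claude

*Autonomous unpublished manuscript*

**Abstract**

For directly observed data, additional information $E[g(\varepsilon)]=0$ improves constants but not rates. We show that for the errors of a nonparametric regression it can replace smoothness assumptions on the regression function. The errors are independent of the covariates, and known bounds hold for sufficiently many of their moments and derivatives of their density.

If the first $k\ge2$ error moments are known, we construct bands for the error distribution function and density that keep their level for every design on $[0,1]^d$ and every measurable regression function obeying a known bound. When the regression function is $s$-Hölder, $s\le1$, the band for the distribution function has width of order $n^{-1/2}+n^{-2ps/(2ps+d)}$, where $p=2\lfloor k/2\rfloor$. This order is optimal and is attained without knowing $s$. If only the mean is known, the worst-case width does not tend to zero.

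If coverage is required only over an $r$-Hölder ball, root-$n$ width at smoothness $s>r$ is possible exactly when $ps+(k+1-p)r\ge d/2$. For $d=1$, $0<r<1/4$ and general smooth $g$, we also find the asymptotically most accurate one-sided bounds at Lipschitz regression functions, regular error densities and the uniform design.

AMS 2020 Classification: 62G15, 62G08, 62G07

Keywords and Phrases: adaptation, empirical likelihood, error distribution, honest confidence band, moment constraints, nonparametric regression

## 1 Introduction

Suppose that $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. with distribution function $F$ and density $f$, and that

$$E[g(\varepsilon_1)]=0 \tag{1.1}$$

holds for a given vector-valued function $g$. Empirical likelihood [Owen (2001)] turns this knowledge into weights for the observations. The weights reduce the asymptotic variance of the empirical distribution function [Qin and Lawless (1994)] and a second order term in the variance of a kernel density estimator [Chen (1997)]. The rates of convergence stay the same.

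Now let the $\varepsilon_i$ be the centered, unobserved errors in the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.2}$$

where the $X_i\in[0,1]^d$ are i.i.d. with unknown law $Q$ and independent of the errors. Residual-based estimators of $F$ and $f$ were studied by Akritas and Van Keilegom (2001), Efromovich (2005) and Müller et al. (2007). Kiwitt et al. (2008) and Muhsal and Neumeyer (2010) added empirical likelihood weights. The latter authors found an effect with no counterpart for observed errors. The weights act at first order on the bias caused by estimating $m$, and for normal errors they remove its leading term. Thus (1.1) carries information about the error of the regression fit.

We determine what this information is worth for inference. The results just quoted assume that $m$ is smooth. The data cannot confirm this, because a rapidly oscillating part of $m$ looks like noise. We therefore ask for bands that are *honest*, meaning that they keep their level when $m$ is rough, and that become narrow when $m$ happens to be smooth.

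Throughout, $|m|$, enough derivatives of $f$ and enough error moments obey known bounds. In the first two results below, (1.1) specifies the first $k$ moments, and $p=2\lfloor k/2\rfloor$.

* **No smoothness assumption.** For $k\ge2$ there is a band for $F$ that is honest for all such measurable $m$ and all designs, and that shrinks for each of them. For $s$-Hölder $m$, $s\le1$, its width has order $n^{-1/2}+n^{-2ps/(2ps+d)}$, and no honest band does better. For $k=1$ the worst-case width of an honest band stays bounded away from zero, even at $m=0$. The same holds for $f$ after adding the rate for observed errors (sections 3.2 and 3.3).
* **Some smoothness assumed.** A band that is honest over an $r$-Hölder ball can have root-$n$ width over an $s$-Hölder ball, $s>r\ge0$, if and only if $ps+(k+1-p)r\ge d/2$ (section 3.4).
* **General information.** For $d=1$, $0<r<1/4$ and smooth $g$, the deciding quantity is $E[g''(\varepsilon_1)]$. We find the optimal limiting accuracy of one-sided bounds for $F(y)$ at Lipschitz $m$, regular $f$ and the uniform design (section 3.5). With a known variance, the full variance reduction is compatible with honesty on both sides and at all $y$ only for normal errors (section 4.2).

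Limits on honest and adaptive inference go back to Low (1997) and Cai and Low (2004); see Barber (2020) for a distribution-free version. A known noise level allows one to estimate the loss of a fit. This idea underlies the confidence balls for $m$ of Li (1989), Baraud (2004) and Robins and van der Vaart (2006). In our problem it yields, by itself, only the larger width $n^{-1/2}+n^{-2s/(2s+d)}$.

Close pairs of covariates were used to estimate the error variance by Müller et al. (2003) and Shen et al. (2020). Aronow and Lopatto (2026) and Dobriban et al. (2026) give the latest results on that problem, and Jin et al. (2025) estimate error cumulants from residuals. The error bounds in these works rest on assumed smoothness of $m$ or assumed accuracy of a fit. Here the known moments make the bias itself estimable. We know of no earlier bands for $F$ or $f$ that shrink while being honest without such assumptions.

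Section 2 constructs the bands, section 3 contains the results and their proofs, and section 4 treats examples. The assumptions are collected in an appendix.

## 2 Definition of the bands

Let $\mathcal H^0$ be the set of measurable $m$ with $|m|\le L$, and let $\mathcal H^s$, $s>0$, be the Hölder ball of radius $L$. Fix an even integer $J\ge4$. The class $\mathcal F$ consists of the centered laws that satisfy (1.1), $E|\varepsilon_1|^{3J}\le L$ and $\|f^{(j)}\|\le L$ for $0\le j\le J$. Here $\|\cdot\|$ is the supremum norm. Constants $c,C$ never depend on $n,Q,m,F$, unless $F$ is explicitly fixed.

Fix $\alpha\in(0,1/2)$. A band for $\theta\in\{F,f\}$ with center $\check\theta$ and half-width $\hat w$ is *$r$-honest* if

$$P(\|\check\theta-\theta\|\le\hat w)\ge1-\alpha\qquad\text{for all }Q,\ m\in\mathcal H^r,\ F\in\mathcal F .$$

Bands of variable width are included by taking their largest half-width. We write

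$$\rho_n(a)=n^{-1/2}+n^{-2a/(2a+d)},\qquad \tau_n=(\log n/n)^{J/(2J+1)} .$$

Let $\mu_j=E[\varepsilon_1^j]$. Until section 3.5, (1.1) states that $\mu_1=0,\mu_2,\dots,\mu_k$ are known. Define the Appell polynomials by the formal identity

$$\sum_j A_j(y;\mu)\frac{t^j}{j!}=e^{ty}\Big/\sum_j\mu_j\frac{t^j}{j!},\qquad \mu_0=1 .$$

They satisfy $E[A_j(x+\varepsilon_1;\mu)]=x^j$. The polynomial $A_j$ involves only $\mu_1,\dots,\mu_j$, and $\mu_j$ enters only through the summand $-\mu_j$.

Assume now that $k\ge2$ and $J\ge2p$. Split the data into three parts of size $N=\lfloor n/3\rfloor\ge4$. The next two steps are carried out for every $M\in\{1,4,16,\dots\}$ with $M\le N/4$.

*Residuals.* From the first part compute the regressogram $\hat m_M$ on $\lceil(N/\sqrt M)^{1/d}\rceil^d$ congruent cubes. Truncate it to $[-L,L]$ and set it to zero on empty cubes. Given this fit, let $G_M$ be the law of $m(X)-\hat m_M(X)$ for $X\sim Q$, and let $\gamma_{j,M}$ be its moments.

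The residuals $\hat\varepsilon_i=Y_i-\hat m_M(X_i)$ of the third part are conditionally i.i.d. with law $F*G_M$. Let $\hat F_M$ be their empirical distribution function. Let $\hat f_M$ be their kernel density estimator, with a kernel $K$ of order $J$ and bandwidth $\tau_n^{1/J}$.

*Pairs.* In the second part, match the two closest covariates, remove them, and repeat. Denote the first $M$ pairs by $(X_l,Y_l),(X_l',Y_l')$ and put

$$b_M=\frac1M\sum_{l=1}^M\big(m(X_l)-m(X_l')\big)^p\ \ge0 .$$

For $p\le j\le J$ let

$$\Psi_j(y,y';\mu)=\sum_{i=0}^p(-1)^i\binom pi A_{j-i}(y;\mu)A_i(y';\mu).$$

Then

$$E[\Psi_j(x+\varepsilon_1,x'+\varepsilon_2;\mu)]=x^{j-p}(x-x')^p . \tag{2.1}$$

Let $\bar\Psi_j(\mu)$ be the average over the $M$ pairs. The function $\Psi_p$ involves only known moments, so $\hat b_M=\bar\Psi_p$ is a statistic. Put $\hat\mu_j=\mu_j$ for $j\le k$. For $j=k+1,\dots,J$ in turn, solve $\bar\Psi_j(\hat\mu)=0$ for $\hat\mu_j$.

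Recovering an error law from replicates is an idea of Kotlarski (1967). The point of (2.1) is that the biases of all these equations are bounded by a multiple of the single estimable number $b_M$.

Next set $\hat\gamma_{j,M}=N^{-1}\sum_iA_j(\hat\varepsilon_i;\hat\mu)$. Each estimate is projected, as soon as it is computed, onto the known range of its target. Thus $|\hat\mu_j|\le L$, $0\le\hat b_M\le(2L)^p$, $|\hat\gamma_{j,M}|\le(2L)^j$ and $\hat\gamma_{J,M}\ge0$.

*The bands.* Let $\hat M$ minimize

$$W_M=M^{-1/2}+\hat b_M+\hat\gamma_{J,M},$$

and put $\hat W=W_{\hat M}$. With $K_t=K(\cdot/t)/t$ define

$$K[\gamma,t]=\sum_{j=0}^{J-1}\frac{(-1)^j}{j!}A_j(0;\gamma)\,K_t^{(j)},\qquad \hat K=K[\hat\gamma_{\hat M},\hat W^{1/J}] .$$

The bands for $F$ and $f$ are

$$\hat K*\hat F_{\hat M}\pm C_\alpha\hat W\qquad\text{and}\qquad \hat K*\hat f_{\hat M}\pm C_\alpha(\hat W+\tau_n). \tag{2.2}$$

## 3 Asymptotic results

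**3.1 (Removing the regression error)** We begin with a deterministic bound.

**Lemma.** *Let $\|\theta^{(j)}\|\le L$ for $0\le j\le J$, and let $G$ be a law with moments $\gamma_j$. Suppose that $0<W\le C_0$, $\gamma_J\le C_0W$ and $|\hat\gamma_j-\gamma_j|\le C_0W$ for $j<J$. Then every bounded measurable $\tilde\theta$ satisfies*

$$\|K[\hat\gamma,W^{1/J}]*\tilde\theta-\theta\|\le C\big(W+\|\tilde\theta-\theta*G\|\big).$$

*Proof.* Put $t=W^{1/J}$. Since $J$ is even, $|\gamma_j|\le Ct^j$, and hence $|\hat\gamma_j|\le Ct^j$. The polynomial $A_j(0;\gamma)$ is homogeneous of degree $j$ when $\gamma_i$ is given weight $i$. So $K[\gamma,t]$ and $K[\hat\gamma,t]$ have bounded $L^1$ norms, and both are supported in $[-t,t]$. In particular it suffices to treat $\tilde\theta=\theta*G$.

On polynomials, convolution with $G$ is the operator $\sum_j\gamma_j(-\partial)^j/j!$. Its inverse is $\sum_jA_j(0;\gamma)(-\partial)^j/j!$. Therefore convolution with $K[\gamma,t]*G$ reproduces polynomials of degree less than $J$. The $J$th absolute moment of this kernel is at most $C(t^J+\gamma_J)$, so Taylor's formula gives $\|K[\gamma,t]*G*\theta-\theta\|\le CW$.

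Replacing $\gamma$ by $\hat\gamma$ changes each coefficient $A_j(0;\gamma)$ by at most $CW$. This costs at most $CW$, because $\|K_t^{(j)}*G*\theta\|=\|K_t*G*\theta^{(j)}\|\le C$. ∎

**3.2 (Bands that need no smoothness of the regression function)**

**Theorem.** *Let the first $k\ge2$ moments be known and let $J\ge2p$. Under assumptions 1–4 there is a constant $C_\alpha$, depending only on $\alpha,k,J,L$ and $K$, such that the following hold.*

*(a) Both bands (2.2) are $0$-honest for every $n\ge12$.*

*(b) For every $s\in(0,1]$, $\hat W=O_p(\rho_n(ps))$ uniformly in $Q$, $m\in\mathcal H^s$ and $F\in\mathcal F$.*

*(c) For every fixed $Q$, $m\in\mathcal H^0$ and $F\in\mathcal F$, $\hat W\to0$ in probability.*

*Proof of (a).* Condition on the first part of the data and on the covariates of the second part. Then

$$e_M=M^{-1/2},\qquad w_M=e_M+b_M+\gamma_{J,M},\qquad w_*=\min_Mw_M$$

are fixed. Consider the averages $\bar\Psi_j(\nu)$ and $N^{-1}\sum_iA_j(\hat\varepsilon_i;\nu)$. Let $Z_M$ be their largest deviation from their expectations, over all $j$ and $\nu\in[-L,L]^J$, plus $\|\hat F_M-F*G_M\|$.

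These averages are polynomials in $\nu$ of bounded degree, whose coefficients are averages of independent variables with bounded variances. Together with the Dvoretzky–Kiefer–Wolfowitz inequality this gives $E[Z_M^2]\le Ce_M^2$.

The expectation of $\bar\Psi_j(\nu)$ is Lipschitz in $\nu$. By (2.1) its absolute value at $\nu=\mu$ is at most $Cb_M$. Before projection, $\hat\mu_j-\mu_j=\bar\Psi_j(\hat\mu_1,\dots,\hat\mu_{j-1},\mu_j)$. Induction on $j$ gives $|\hat\mu_j-\mu_j|\le C(b_M+Z_M)$. Since $E[A_j(\hat\varepsilon_i;\mu)]=\gamma_{j,M}$, we obtain

$$|\hat b_M-b_M|\le Z_M,\qquad |\hat\gamma_{j,M}-\gamma_{j,M}|\le C(b_M+Z_M), \tag{3.1}$$

and hence

$$W_M\le C(w_M+Z_M),\qquad w_M\le C(W_M+Z_M). \tag{3.2}$$

We now show that the selection of $\hat M$ costs only a constant. The $e_M$ are distinct powers of two, so $\sum_M\min(e_M/w_*,w_*/e_M)\le4$. By Chebyshev's inequality there is a constant $\Lambda$ such that, with probability at least $1-\alpha/2$,

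$$Z_M\le\Lambda e_M\max(e_M/w_*,\,w_*/e_M)^{1/2}\qquad\text{for all }M. \tag{3.3}$$

Work on this event. At a minimizer of $w_M$ we have $e_M\le w_*$ and so $Z_M\le\Lambda w_*$. Thus $e_{\hat M}\le\hat W\le Cw_*$. Now (3.3) gives $Z_{\hat M}\le C(\hat Ww_*)^{1/2}$, and (3.2) gives

$$w_*\le w_{\hat M}\le C(\hat Ww_*)^{1/2}.$$

It follows that $w_*\le C\hat W$, and therefore $w_{\hat M}+Z_{\hat M}\le C\hat W$. By (3.1), Lemma 3.1 applies with $G=G_{\hat M}$ and $W=\hat W$. This proves the claim for $F$.

The density $f*G_M$ has $J$ bounded derivatives and bounded second moment. The usual bias bound and Bernstein's inequality on a grid give $\|\hat f_M-f*G_M\|\le C\tau_n$, except with probability $\alpha/(2n)$ for each $M$. Lemma 3.1 then proves the claim for $f$.

*Proof of (b).* Let $\bar m_M$ be the $Q$-average of $m$ on each cube of the regressogram. On a cube $I$ that contains $N_I$ covariates,

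$$E[(\hat m_M-\bar m_M)^2]\le CE[(1+N_I)^{-1}]\le C/(NQ(I)).$$

There are at most $CN/\sqrt M$ cubes, and all functions involved are bounded. Hence

$$E[\gamma_{J,M}]\le CM^{-1/2}+C\int|m-\bar m_M|^J\,dQ . \tag{3.4}$$

For $m\in\mathcal H^s$ the integral is at most $C(M/n^2)^{Js/(2d)}\le C(M/n^2)^{ps/d}$.

Let $D_M$ be the distance within the $M$th pair, which is the largest among the first $M$. We claim that

$$D_M=O_p\big((M/n^2)^{1/d}\big)\quad\text{uniformly in }Q. \tag{3.5}$$

Divide $[0,1]^d$ into $B$ congruent cubes, and let $V$ be $N$ minus the number of cubes occupied by the second part. If $D_M>\sqrt d\,B^{-1/d}$, the points left after $M-1$ matchings lie in distinct cubes. This forces $V<2M$ and $B>N/2$. For such $B$, convexity gives

$$E[V]\ge N-B\big(1-(1-1/B)^N\big)=\sum_{i=0}^{N-1}\big(1-(1-1/B)^i\big)\ge\frac{N(N-1)}{6B}.$$

Deleting a point changes $V$ by one if the point shares its cube, and not at all otherwise. At most $2V$ points share their cube, so the Efron–Stein inequality gives $\operatorname{Var}(V)\le2E[V]$. Let $B$ be the largest $d$th power not exceeding $N^2/(\Lambda M)$, where $\Lambda\ge48$. If $B>N/2$, then $E[V]\ge\Lambda M/12$ and $P(V<2M)\le96/\Lambda$. This proves (3.5).

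Since $b_M\le CD_M^{ps}$, formulae (3.2), (3.4) and (3.5) give, for deterministic $M$,

$$\hat W\le W_M=O_p\big(M^{-1/2}+(M/n^2)^{ps/d}\big).$$

Choose $M\asymp\min(n,n^{4ps/(2ps+d)})$.

*Proof of (c).* Take the largest $M$, so that $M>N/16$. For every continuous $\tilde m$,

$$b_M\le\frac CN\sum_i|m-\tilde m|(X_i)+C\sup_{|x-x'|\le D_M}|\tilde m(x)-\tilde m(x')| ,$$

where the sum runs over the second part. Continuous functions are dense in $L^1(Q)$, so $b_M\to0$ in probability by (3.5). The same approximation shows that the integral in (3.4) tends to zero. Now apply (3.2). ∎

The proof of (a) applies equally to any truncated fits computed from the first part, and to any disjoint matching based on the covariates.

**3.3 (The lower bound)**

**Theorem.** *Let the first $k\ge1$ moments be known, let $0\le r<s$, and put $a=ps+(k+1-p)r$. Under assumptions 1–3 there is $c>0$ such that, for the uniform design and large $n$, every $r$-honest band for $F$ satisfies*

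$$\sup_{m\in\mathcal H^s,\,F\in\mathcal F}P\big(\hat w\ge c\rho_n(a)\big)\ge c .$$

*For bands for $f$ the same holds with $\rho_n(a)+\tau_n$. If $k=1$, the supremum may be restricted to $m=0$.*

Taking $r=0$ shows that both widths in Theorem 3.2(b) have the optimal order.

The proof moves part of the noise into $m$ by matching moments, as in Wang et al. (2008) and Shen et al. (2020). Here the known moments must also be preserved, so we exchange many small bumps for a few large ones. A stationary arrangement of the bumps lets us keep the uniform design.

*Proof.* Consider two priors on $\mathcal H^r$, the first of which is also supported in $\mathcal H^s$. Combine them with error laws $F_0,F_1\in\mathcal F$, and suppose that the resulting laws of the data have total variation distance $\epsilon$. Under the first law, an honest band contains both targets with probability at least $1-2\alpha-\epsilon$. It therefore suffices to separate the targets while keeping $\epsilon$ small.

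*Step 1: a reference law.* The vector $(\mu_1,\dots,\mu_k)$ belongs to a density, so it is interior to the convex hull of the curve $(x,\dots,x^k)$. It stays interior when a small $\omega^2>0$ is subtracted from its second cumulant (for $k=1$ nothing is subtracted). A neighbourhood of the new vector lies in the convex hull of finitely many points of the curve.

Consequently every moment vector near $(\mu_1,\dots,\mu_k)$ belongs to a law $N(0,\omega^2)*G$, with $G$ supported in one fixed finite set. Let $f_\circ$ be such a density with exactly the known moments.

*Step 2: the rates for observed errors.* Take $m=0$ and a nonzero $\chi\in C_c^\infty(-1,1)$ that is orthogonal to polynomials of degree at most $k$. The pair $f_\circ$, $f_\circ+cn^{-1/2}\chi$ gives the term $n^{-1/2}$.

For $\tau_n$, put $t=\tau_n^{1/J}$ and use the alternatives $f_\circ+ct^J\chi(\cdot/t-2i)$, $1\le i\le1/t$. The uniform mixture of their $n$-fold products has $\chi^2$ divergence at most $2t(1+Cc^2t^{2J+1})^n$ from the null. This tends to zero for small $c$. Under the null, the band thus contains $f_\circ$ and at least one alternative with probability at least $1-2\alpha-o(1)$.

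It remains to obtain the term $n^{-2a/(2a+d)}$ when $2a<d$.

*Step 3: random regression functions.* From a unit Poisson process on $\mathbb R^d$, keep the points that have no other point within distance $2$ [Matérn (1960)]. Let $\phi\not\equiv0$ be smooth and supported in the unit ball, with $0\le\phi\le1$. For a law $\nu$ and $h\in(0,1)$ put

$$m^\nu(x)=\sum_z\xi_z\,\phi(x/h-z),$$

where $z$ runs over the retained points and the $\xi_z$ are i.i.d. with law $\nu$. This function has three properties.

* The bumps are disjoint. So $m^\nu\in\mathcal H^{s}$ if $|\xi_z|\le\kappa h^{s}$ for a small constant $\kappa$, and likewise for $r$.
* For every $x$, $m^\nu(x)$ is distributed as $\xi U$. Here $U\in[0,1]$ is independent of $\xi\sim\nu$, is not identically zero, and has a law free of $x$ and $h$.
* Its values on sets more than $6h$ apart are independent.

Join design points at distance at most $6h$, and call the connected components clusters. By counting spanning trees, the expected number of clusters of size $l$ is at most

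$$\binom nl l^{l-2}(Ch^d)^{l-1}\le ne^l(Cnh^d)^{l-1}.$$

Let $H$ be the Hellinger distance. Suppose that in two models the clusters have independent responses given the design. Suppose also that the response laws agree for single points and satisfy $H^2\le C^l\beta^2$ for clusters of size $l$. If $nh^d\to0$, subadditivity of $H^2$ gives, for the full data,

$$H^2\le Cn^2h^d\beta^2 . \tag{3.6}$$

*Step 4: the amplitudes.* Put $q=k+1$ and define $h$ by $n^2h^{d+2a}=\epsilon_0$ for a small constant $\epsilon_0$. Then $nh^d\to0$, because $2a<d$. Let $u_0=\kappa h^s$ and $u_1=\kappa h^r$, and let $\nu_0$ be uniform on $[-u_0,u_0]$.

Let $\nu_*$ be a measure of total mass $\kappa(u_0/u_1)^p$. Place it at $u_1$ if $k$ is even, and split it equally between $\pm u_1$ if $k$ is odd. In both cases

$$\Big|\int x^j\,d\nu_*\Big|\le\kappa u_0^j\quad(0\le j\le k),\qquad \beta:=\int x^q\,d\nu_*=\kappa^{q+1}h^a .$$

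Inverting the Gram matrix of the monomials gives a polynomial $R$, bounded by $C\kappa$ on $[-1,1]$, such that $R(\cdot/u_0)\nu_0$ and $\nu_*$ have the same moments of orders $0,\dots,k$. For small $\kappa$,

$$\nu_1=\big(1-R(\cdot/u_0)\big)\nu_0+\nu_*$$

is a probability measure. Put $\Delta_j=\int x^j\,d(\nu_1-\nu_0)$. Since $r<s$, we have $u_0^q=o(\beta)$. Thus for large $n$,

$$\Delta_j=0\ \ (j\le k),\qquad \Delta_q=\beta(1+o(1)),\qquad \int|x|^j\,d(\nu_0+\nu_1)\le2\beta\kappa^{j-q}\ \ (j\ge q). \tag{3.7}$$

For $k=1$, (3.7) also holds with $\nu_0=\delta_0$ and $\nu_1=(1-\kappa)\delta_0+\nu_*$. This choice gives the last assertion of the theorem.

*Step 5: the hypotheses.* Let $\pi_i$ be the law of $\xi U$ for $\xi\sim\nu_i$. The first $k$ moments of $\pi_0$ and $\pi_1$ agree and tend to zero. By step 1 there is $F_*=N(0,\omega^2)*G$ such that both

$$F_0=F_**\pi_1\qquad\text{and}\qquad F_1=F_**\pi_0$$

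have exactly the known moments. They lie in $\mathcal F$ because $L$ is large. Hypothesis $i$ has regression function $m^{\nu_i}$ and error law $F_i$.

By Taylor's formula and (3.7),

$$F_0-F_1=\frac{(-1)^q}{q!}E[U^q]\,\Delta_q\,F_*^{(q)}+O(\kappa\beta)$$

uniformly, and the same holds for the first derivatives. The norms of $F_*^{(q)}$ and $F_*^{(q+1)}$ are bounded below, because $G$ ranges over a compact set and no distribution function is a polynomial. For small $\kappa$, both $\|F_0-F_1\|$ and $\|f_0-f_1\|$ are therefore at least $c\beta\asymp n^{-2a/(2a+d)}$.

*Step 6: the distance between the hypotheses.* A single response has law $F_**\pi_0*\pi_1$ under both hypotheses. In a cluster of size $l$, condition on the bump centers, on the $G$-components of the errors and on their factors $U$. These variables have the same law under both hypotheses.

What remains is a $N(0,\omega^2I_l)$ vector plus at most $2l$ independent terms $\xi v$, with fixed vectors satisfying $|v|^2\le l$. Exchange the laws $\nu_0$ and $\nu_1$ in one term at a time. Convolution does not increase $H$. Each exchange therefore costs at most the Hellinger distance between the densities

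$$p_i(y)=\int\varphi(y-tx)\,\nu_i(dx),\qquad t=|v|/\omega,\quad i=0,1,$$

where $\varphi$ is the standard normal density. Jensen's inequality gives $p_0\ge e^{-t^2/2}\varphi$. The Hermite expansion, used as in Cai and Low (2011), then yields

$$H^2(p_0,p_1)\le e^{t^2/2}\int\frac{(p_1-p_0)^2}{\varphi}=e^{t^2/2}\sum_j\frac{\Delta_j^2t^{2j}}{j!}\le4\beta^2e^{3t^2/2}.$$

By the triangle inequality and joint convexity of $H^2$, the cluster has $H^2\le C^l\beta^2$. Now (3.6) gives $H^2\le C\epsilon_0$ for the full data. Choose $\epsilon_0$ small. ∎

**3.4 (When root-$n$ width is possible)** The next result covers all dimensions and all degrees of smoothness.

**Theorem.** *Let the first $k\ge1$ moments be known, let $0\le r<s$, and let $J\ge\max(2k+2,d)$. Under assumptions 1–4, bands for $F$ that are $r$-honest for large $n$ and satisfy $\hat w=O_p(n^{-1/2})$ uniformly in $Q$, $m\in\mathcal H^s$ and $F\in\mathcal F$ exist if and only if*

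$$ps+(k+1-p)r\ge d/2 . \tag{3.8}$$

*Proof.* Necessity follows from Theorem 3.3. For sufficiency we replace the pairs of section 2 by small groups.

Let $D$ be the dimension of the space of polynomials in $d$ variables of degree less than $s$. Divide $[0,1]^d$ into $\lfloor(N/(10D))^{1/d}\rfloor^d$ congruent cubes. Within each cube, split the covariates of the second part into groups of size $5D$ and discard the remainder. For every design, at least $N/(10D)$ groups result.

Within a group, the hat matrix $\Pi$ of polynomial regression has trace at most $D$. After relabelling we may therefore assume $\Pi_{11}\le1/5$. Put $c_1=1$ and $c_i=-\Pi_{1i}/(1-\Pi_{11})$ for $i\ne1$. These weights annihilate the polynomials, and

$$\sum_{i\ne1}c_i^2=\frac{\Pi_{11}}{1-\Pi_{11}}\le\frac14,\qquad\text{so that}\qquad \frac34\le\sum_ic_i^j\le\frac54\quad(j\ge2).$$

The contrast $\Delta=\sum_ic_im(X_i)$ satisfies $|\Delta|\le Cn^{-r/d}$ on $\mathcal H^r$ and $|\Delta|\le Cn^{-s/d}$ on $\mathcal H^s$.

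Let $\mu^c$ be the moment vector of $\sum_ic_i\varepsilon_i$. Its $j$th entry is $\mu_j\sum_ic_i^j$ plus a polynomial in lower moments with bounded coefficients. Now use

$$\Psi_j=A_j\Big(\sum_ic_iY_i;\ \mu^c\Big),$$

which has conditional mean $\Delta^j$. Define $\hat b$, $\hat\mu_j$ and $\hat\gamma_j$ as before, averaging over the groups and using the regressogram for the largest $M$. Here $\hat b$ estimates the average $b$ of $\Delta^p$ and is projected onto its known range, with $b=\hat b=1$ if $p=0$.

Put $\eta=n^{-(k+1-p)r/d}$. On $\mathcal H^r$ the average of $|\Delta|^j$ is at most $C\eta b$ for every $j>k$. The induction that proved (3.1) now gives

$$|\hat b-b|\le Z,\qquad|\hat\gamma_j-\gamma_j|\le C(\eta b+Z),\qquad E[Z^2]\le C/n .$$

Set $W=n^{-1/2}+\eta\hat b+\hat\gamma_J$. On the event $Z\le\Lambda n^{-1/2}$, Lemma 3.1 applies. This gives an $r$-honest band of half-width $CW$.

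On $\mathcal H^s$, condition (3.8) gives $\eta b\le Cn^{-1/2}$. It also implies $2(k+1)s\ge d$, and hence $J\min(s,1)\ge d$. So (3.4) gives $E[\gamma_J]\le Cn^{-1/2}$, and $W=O_p(n^{-1/2})$. ∎

When (3.8) fails, we have determined the exact order of the width only for $r=0$ and $s\le1$. In the other cases Theorem 3.3 provides a lower bound.

**3.5 (General information and exact constants)** Now let $d=1$, let $g$ be a general smooth function, and fix $y$. Write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$. To first order, empirical likelihood weighting subtracts a linear function of the residual mean of $g$ from an estimator. This leads to the influence functions

$$\psi_\lambda(x)=1\{x\le y\}-F(y)+f(y)x-\lambda^\top\big(g(x)-xE[g'(\varepsilon_1)]\big).$$

Put $\sigma^2(\lambda)=E[\psi_\lambda^2(\varepsilon_1)]$ and $\Gamma=E[g''(\varepsilon_1)]$. With the convention $\inf\emptyset=\infty$, let

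$$\sigma_+=\inf\{\sigma(\lambda):\lambda^\top\Gamma\le f'(y)\},\qquad \sigma_-=\inf\{\sigma(\lambda):\lambda^\top\Gamma\ge f'(y)\}.$$

Call $\bar\theta_n$ an *asymptotically $r$-honest upper bound* if $\liminf_n\inf P(F(y)\le\bar\theta_n)\ge1-\alpha$, the infimum being over $Q$, $m\in\mathcal H^r$ and $F\in\mathcal F$.

**Theorem.** *Let $d=1$ and let assumptions 1, 2, 4 and 5 hold.*

*(a) There is a bound $\bar\theta_n$ that is asymptotically $r$-honest for every $r>0$ and has the following property. For every $Q$, $m\in\mathcal H^1$ and $F\in\mathcal F$ with $\Gamma\ne0$,*

$$\sqrt n\,(\bar\theta_n-F(y))\to N(z\sigma_+,\sigma_+^2)\quad\text{in distribution.}$$

*(b) Let $r<1/4$. Fix the uniform design, a Lipschitz $m$ and a regular $f$ as in assumption 6. Then every asymptotically $r$-honest upper bound satisfies*

$$\liminf_nP\big(\sqrt n\,(\bar\theta_n-F(y))\ge t\big)\ge\Phi(z-t/\sigma_+)\qquad\text{for all }t>0 .$$

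*The corresponding statements for lower bounds hold with $\sigma_-$.*

When $\Gamma\ne0$, the bound from (a) attains equality in (b) for all $t$ simultaneously.

*Proof of (a).* We may assume $r\le1$. Write $o_*$ for any term that is $O_p(n^{-c})$ for some $c>0$, uniformly over $Q$, $\mathcal H^r$ and $\mathcal F$.

Set aside two subsamples of size $\lfloor n^{7/8}\rfloor$. From the first compute a truncated regressogram $\hat m$ with $\lceil n^{1/3}\rceil$ cells. Given $\hat m$, let $\delta$ be $m(X)-\hat m(X)$ minus its mean, and let $v=E[\delta^2]$.

As in (3.4), split $\delta=\delta'+\delta''$ into approximation error and estimation error. Then $|\delta'|\le Cn^{-r/3}$, $|\delta''|\le C$ and $E[\delta''^2]=O_p(n^{-13/24})$. Since $|\delta|^3\le2|\delta'|\delta^2+8|\delta''|^3$, we get

$$v=o_*,\qquad E|\delta|^3=o_*\cdot(v+n^{-1/2}). \tag{3.9}$$

The mean of $m(X)-\hat m(X)$ is also $o_*$.

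Let $\tilde\varepsilon_i$ be the residuals of the remaining $n'\sim n$ observations, centered at their average. Put

$$T(\lambda)=\frac1{n'}\sum_i\big(1\{\tilde\varepsilon_i\le y\}-\lambda^\top g(\tilde\varepsilon_i)\big).$$

We have $\tilde\varepsilon_i=\eta_i-\bar\eta$, where the $\eta_i=\varepsilon_i+\delta_i$ are conditionally i.i.d. and centered. Three expansions apply.

* By Taylor's formula, $P(\eta_i\le y)=F(y)+vf'(y)/2$ and $E[g(\eta_i)]=v\Gamma/2$, both up to $O(E|\delta|^3)$.
* The shift $\bar\eta=O_p(n^{-1/2})$ adds $\bar\eta\,(f(y)+\lambda^\top E[g'(\varepsilon_1)])$, up to $o_*(1+|\lambda|)n^{-1/2}$. For the indicator, we use that the empirical process oscillates by $O_p(n^{-1/6})$ on $[y-n^{-1/3},y+n^{-1/3}]$.
* In the centered averages, $\eta_i$ may be replaced by $\varepsilon_i$ with an error of the same order, because the differences of the summands have variance at most $C(1+|\lambda|)^2\sqrt v$.

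With (3.9) we conclude that, uniformly in $|\lambda|\le\log n$,

$$T(\lambda)=F(y)+\frac1{n'}\sum_i\psi_\lambda(\varepsilon_i)+\frac v2\big(f'(y)-\lambda^\top\Gamma+o_*\big)+o_*\,n^{-1/2}. \tag{3.10}$$

From the residuals of the second subsample, form plug-in estimates $\hat f'(y)$, $\hat\Gamma$ and $\hat\sigma(\lambda)$, using sample moments and kernel estimators with bandwidth $n^{-1/8}$. Their errors are $o_*$, uniformly in $|\lambda|\le\log n$. Let $\hat\lambda$ minimize $\hat\sigma$ subject to

$$|\lambda|\le\log n,\qquad \lambda^\top\hat\Gamma\le\hat f'(y)-1/\log n .$$

Set $\bar\theta_n=T(\hat\lambda)+(z\hat\sigma(\hat\lambda)+1/\log n)/\sqrt{n'}$. If no $\lambda$ is feasible, set $\bar\theta_n=1$.

With probability tending to one uniformly, the term containing $v$ in (3.10) is nonnegative at every feasible $\lambda$. Outside an event of vanishing probability, failure to cover therefore implies

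$$\frac1{\sqrt{n'}}\sum_i\psi_{\hat\lambda}(\varepsilon_i)<-z\sigma(\hat\lambda)-\frac1{2\log n}.$$

These errors are independent of $\hat\lambda$. The event has probability at most $\alpha+o(1)$ by the Berry–Esseen theorem if $\sigma(\hat\lambda)\ge(\log n)^{-2}$, and by Chebyshev's inequality otherwise. This proves honesty.

For $m\in\mathcal H^1$ we have $v=O_p(n^{-13/24})$, so the term containing $v$ is $o_p(n^{-1/2})$. Let $\Gamma\ne0$. With probability tending to one, $\hat\lambda$ lies in the half-space $\lambda^\top\Gamma\le f'(y)$, and any given interior point of that half-space is feasible. Hence $\sigma(\hat\lambda)\to\sigma_+$ in probability. The limit law follows from (3.10).

*Proof of (b).* Put $\ell=-f'/f$ and $\zeta=f''/(2f)$. Since $(\log f)''$ is bounded,

$$|\log f(x-u)-\log f(x)-u\ell(x)|\le Cu^2.$$

Integration shows that $\ell(\varepsilon_1)$ has all exponential moments. For $|u|\le1$ we also have $|f''(x-u)|/f(x)\le C(1+\ell^2(x))e^{|\ell(x)|}$. Dominated convergence gives

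$$f(\cdot-u)/f=1+u\ell+u^2\zeta+o(u^2)\qquad\text{in }L^2(F). \tag{3.11}$$

Take $u\in\mathbb R$, $v\ge0$, and $\chi\in C_c^\infty$ orthogonal in $L^2(F)$ to $1$, $x$ and $g$. Consider the error density $f_n=f(1+\chi/\sqrt n)$, which belongs to $\mathcal F$ for large $n$, and the regression function

$$m+u/\sqrt n+m^\nu .$$

Here $m^\nu$ is as in section 3.3, and $\nu$ is uniform on two points $\pm b$ with $b^2E[U^2]=v/\sqrt n$. We take $h=n^{-1-\epsilon}$, where $\epsilon>0$ satisfies $r(1+\epsilon)<1/4$. Then $b/h^r\to0$, so the regression function lies in $\mathcal H^r$ for large $n$.

We claim that the values $m^\nu(X_i)$ may be replaced by independent copies of $\xi U$. The functions $R_t=f_n(\cdot-t)/f_n-1$ satisfy $\|R_t\|_2\le C|t|$ and $\|R_t+R_{-t}\|_2\le Ct^2$ in $L^2(f_n)$, by the argument for (3.11). In a cluster of size $l$, one term with a random sign has likelihood ratio

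$$\frac12\prod_{j=1}^l\big(1+R_{t_j}(x_j)\big)+\frac12\prod_{j=1}^l\big(1+R_{-t_j}(x_j)\big),\qquad |t_j|\le b .$$

Expanding the products shows that this is within $C2^lb^2$ of $1$ in $L^2$. Each of the two models has at most $l$ such terms, and removing them one at a time gives $H^2\le C^lb^4$. By (3.6), the full data satisfy $H^2\le Cn^2hb^4\le Cnh\to0$. This proves the claim.

After the replacement, the variables $Y_i-m(X_i)$ are i.i.d. and independent of the design. By (3.11) their density $p_n$ satisfies

$$\sqrt n\,(p_n/f-1)\to S:=\chi+u\ell+v\zeta\qquad\text{in }L^2(F).$$

The log-likelihood ratio is thus asymptotically normal with mean $-\|S\|_2^2/2$ and variance $\|S\|_2^2$. Under the alternative, honesty gives $\bar\theta_n\ge F(y)+t/\sqrt n$ with probability at least $1-\alpha-o(1)$, where $t=\int_{-\infty}^y\chi\,dF$. The Neyman–Pearson lemma yields

$$\liminf_nP\big(\sqrt n(\bar\theta_n-F(y))\ge t\big)\ge\Phi(z-\|S\|_2). \tag{3.12}$$

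Smooth compactly supported functions satisfying the finitely many orthogonality conditions are dense among all functions in $L^2(F)$ satisfying them. By approximation and rescaling, (3.12) holds for every such $\chi\in L^2(F)$ with $t>0$.

It remains to choose $(\chi,u,v)$. With all functions evaluated at $\varepsilon_1$, integration by parts gives $E[\ell]=E[\zeta]=E[\zeta\varepsilon_1]=0$, $E[\ell\varepsilon_1]=1$, $E[\ell g]=E[g']$ and $E[\zeta g]=\Gamma/2$. It also gives

$$E[\psi_\lambda\ell]=0,\qquad E[\psi_\lambda\zeta]=\tfrac12\big(f'(y)-\lambda^\top\Gamma\big).$$

Suppose first that $\sigma_+<\infty$. The infimum is attained at some $\lambda$, and it is positive because $\psi_\lambda$ has a jump. The Karush–Kuhn–Tucker conditions provide $v\ge0$ with

$$E\big[\psi_\lambda\,(g-\varepsilon_1E[g'])\big]=v\Gamma/2,\qquad v\big(f'(y)-\lambda^\top\Gamma\big)=0 .$$

Put $u=E[\psi_\lambda\varepsilon_1]$ and $\chi=\psi_\lambda-u\ell-v\zeta$. Then $\chi$ is orthogonal to $1$, $x$ and $g$. Moreover $S=\psi_\lambda$ and $\int_{-\infty}^y\chi\,dF=E[\chi\psi_\lambda]=\sigma_+^2$. Multiplying $(\chi,u,v)$ by $t/\sigma_+^2$ in (3.12) proves the assertion.

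If $\sigma_+=\infty$, then $\Gamma=0$ and $f'(y)<0$. Use positive multiples of $(\chi,u,v)=(-\zeta,0,1)$. For these $S=0$, while $t$ takes every positive value.

The statements for lower bounds follow by changing the sign of the responses. ∎

## 4 Examples

The examples are understood under the assumptions of the theorems they use.

**4.1 (Additional information: centered errors)** Here $k=1$ and $p=0$. An $r$-honest band has worst-case width at least of order $n^{-4r/(4r+d)}$, even when $m=0$. Root-$n$ width requires the assumption $r\ge d/4$, however smooth the true function is.

In section 3.5 we have $\Gamma=0$. So one of $\sigma_+,\sigma_-$ is infinite at every $y$ with $f'(y)\ne0$. This remains true if the third moment is known in addition to the mean. A known fourth moment gives $\Gamma=12E[\varepsilon_1^2]\ne0$, and root-$n$ bounds then exist on both sides.

**4.2 (Additional information: centered errors with known variance)** Here $k=p=2$, and $J=4$ suffices in Theorem 3.2. Let $d=1$ and $J=4$. The bands (2.2) are honest for every measurable $m$ with $|m|\le L$. The band for $F$ has root-$n$ width when $s\ge1/4$. The band for $f$ has the width $(\log n/n)^{4/9}$ of observed errors when $s\ge1/5$. Both thresholds are sharp.

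For the constants, take unit variance and $g(x)=x^2-1$, so that $\Gamma=2$. The variance $\sigma^2(\lambda)$ is smallest at

$$\lambda_0(y)=\frac{\int_{-\infty}^y(x^2-1)f(x)\,dx+\mu_3f(y)}{\mu_4-1}.$$

By (3.10), the leading bias from the regression fit vanishes at $\lambda=f'(y)/2$. One of $\sigma_+^2,\sigma_-^2$ equals $\sigma^2(\lambda_0)$, and the other equals

$$\sigma^2(\lambda_0)+(\mu_4-1)\big(\lambda_0(y)-f'(y)/2\big)^2 .$$

The second summand is the exact loss of precision caused by honesty. It vanishes for normal errors, where

$$\sigma_\pm^2=\Phi(y)(1-\Phi(y))-(1+y^2/2)\varphi^2(y).$$

Conversely, suppose that it vanishes for all $y$, and put $c=(\mu_4-1)/2$. Differentiation gives $cf''-\mu_3f'=(y^2-1)f$. Hence $u(y)=e^{-\mu_3y/(2c)}f(y)$ solves the harmonic oscillator equation

$$cu''=\big(y^2-1+\mu_3^2/(4c)\big)u.$$

At either end of the line, a solution grows or decays at a Gaussian rate. Since $f$ is bounded, $u$ decays. A nonnegative eigenfunction is the Gaussian ground state, so $f$ is normal.

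Normal errors are thus the only ones for which one weighting both minimizes the variance and removes the leading regression bias at every $y$. This is the counterpart, for honest inference, of the cancellation found by Muhsal and Neumeyer (2010).

**4.3 (Additional information: higher moments)** The table summarizes sections 3.2–3.4.

| Known moments | Optimal $0$-honest width for $F$ on $\mathcal H^s$, $s\le1$ | Condition for $r$-honest root-$n$ width on $\mathcal H^s$ |
|---|---|---|
| $k=1$ | $1$ | $2r\ge d/2$ |
| $k=2$ | $n^{-1/2}+n^{-4s/(4s+d)}$ | $2s+r\ge d/2$ |
| $k=3$ | $n^{-1/2}+n^{-4s/(4s+d)}$ | $2s+2r\ge d/2$ |
| $k=4$ | $n^{-1/2}+n^{-8s/(8s+d)}$ | $4s+r\ge d/2$ |

An additional odd moment does not improve the rate unless some smoothness is assumed in advance. Even moments bound the unobserved variation of $m$, whereas contributions to odd moments can cancel.

## A Assumptions

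1. The covariates are i.i.d. with an arbitrary law $Q$ on $[0,1]^d$. The regression function is measurable, with $|m|\le L$ for a known $L\ge1$. It belongs to $\mathcal H^s$, $s>0$, if its partial derivatives up to order $j=\lceil s\rceil-1$ are bounded by $L$ and those of order $j$ are Hölder continuous with exponent $s-j$ and constant $L$.

2. The errors are i.i.d., centered, independent of the covariates, and satisfy (1.1). For a known even $J\ge4$, $E|\varepsilon_1|^{3J}\le L$ and $\|f^{(j)}\|\le L$ for $0\le j\le J$.

3. The information is $g(x)=(x^j-\mu_j)_{1\le j\le k}$, where $\mu_1=0,\mu_2,\dots,\mu_k$ are the moments of some density. For the lower bounds, $L$ exceeds a constant depending only on $J$ and these moments.

4. The kernel $K$ is infinitely differentiable and supported in $[-1,1]$. It has integral one and vanishing moments of orders $1,\dots,J-1$.

5. The function $g$ is three times continuously differentiable, and $|g^{(j)}(x)|\le C(1+|x|)^J$ for $0\le j\le3$.

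6. At the parameter value where accuracy is assessed, $Q$ is uniform, $2m\in\mathcal H^1$, and $F$ satisfies assumption 2 with a constant smaller than $L$. Its density is positive and $(\log f)''$ is bounded.

Assumption 6 is used only for the optimality claim in section 3.5. For large $L$, its conditions on the density hold for normal and logistic errors, and for Student errors with more than $3J$ degrees of freedom.

## B References

M. Akritas, I. Van Keilegom (2001). *Nonparametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

P. M. Aronow, P. Lopatto (2026). *Nearly-minimax variance estimation under rough random design.* arXiv:2607.13170.

Y. Baraud (2004). *Confidence balls in Gaussian regression.* Ann. Statist. 32, 528–551.

R. F. Barber (2020). *Is distribution-free inference possible for binary regression?* Electron. J. Statist. 14, 3487–3524.

T. T. Cai, M. G. Low (2004). *An adaptation theory for nonparametric confidence intervals.* Ann. Statist. 32, 1805–1840.

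T. T. Cai, M. G. Low (2011). *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional.* Ann. Statist. 39, 1012–1041.

S. X. Chen (1997). *Empirical-likelihood-based kernel density estimation.* Austral. J. Statist. 39, 47–56.

E. Dobriban, R. Mukherjee, J. M. Robins, Z. Wang (2026). *Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach.* arXiv:2609.08783.

S. Efromovich (2005). *Estimation of the density of regression errors.* Ann. Statist. 33, 2194–2227.

J. Jin, L. Mackey, V. Syrgkanis (2025). *It's hard to be normal: the impact of noise on structure-agnostic estimation.* arXiv:2507.02275.

S. Kiwitt, E.-R. Nagel, N. Neumeyer (2008). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Math. Methods Statist. 17, 241–260.

I. Kotlarski (1967). *On characterizing the gamma and the normal distribution.* Pacific J. Math. 20, 69–76.

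K.-C. Li (1989). *Honest confidence regions for nonparametric regression.* Ann. Statist. 17, 1001–1008.

M. G. Low (1997). *On nonparametric confidence intervals.* Ann. Statist. 25, 2547–2554.

B. Matérn (1960). *Spatial Variation.* Meddelanden från Statens Skogsforskningsinstitut 49.

B. Muhsal, N. Neumeyer (2010). *A note on residual-based empirical likelihood kernel density estimation.* Preprint 2010-05, Universität Hamburg.

U. U. Müller, A. Schick, W. Wefelmeyer (2003). *Estimating the error variance in nonparametric regression by a covariate-matched U-statistic.* Statistics 37, 179–188.

U. U. Müller, A. Schick, W. Wefelmeyer (2007). *Estimating the error distribution function in semiparametric regression.* Statist. Decisions 25, 1–18.

A. B. Owen (2001). *Empirical Likelihood.* Chapman & Hall.

J. Qin, J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

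J. Robins, A. van der Vaart (2006). *Adaptive nonparametric confidence sets.* Ann. Statist. 34, 229–253.

Y. Shen, C. Gao, D. Witten, F. Han (2020). *Optimal estimation of variance in nonparametric regression with random design.* Ann. Statist. 48, 3589–3618.

L. Wang, L. D. Brown, T. T. Cai, M. Levine (2008). *Effect of mean on variance function estimation in nonparametric regression.* Ann. Statist. 36, 646–664.
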